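\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{cor}{Corollary to Theorem 2}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\nint}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{Subgeometrically ergodic autoregressions\\ without a restoring drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether an autoregression can be stationary when it follows an exact linear unit root equation, with no pull towards the origin, whenever its last value lies outside a bounded band. For second-order threshold autoregressions with Gaussian errors and a contracting inner regime, this happens if and only if the unit roots are a complex pair $e^{\pm i\omega}$ other than $\pm i$. The convergence is then never geometric, and its rate depends on the arithmetic of $\omega/\pi$. If $\omega/\pi$ is rational with denominator $b$, the $\beta$-mixing coefficients equal $n^{1-b/2+o(1)}$ and exactly the moments of order below $b-2$ are finite. If $\omega/\pi$ is irrational, all moments are finite. For almost every $\omega$ the mixing coefficients lie between $\exp(-Cn^{1/3})$ and $\exp(-cn^{1/3})$, and we characterize the frequencies for which this holds. The rates are established from above and from below, and they extend to higher-order models.

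\bigskip
\noindent\textbf{JEL classification:} C22

\smallskip
\noindent\textbf{Keywords:} Threshold autoregression, cyclical unit root, subgeometric ergodicity, $\beta$-mixing, Diophantine approximation.
\end{abstract}

\section{Introduction}

A linear autoregression with a unit root has no stationary distribution, but a small nonlinear term can give it one. Meitz and Saikkonen (2022) study this effect in models whose linear part has the polynomial $(1-z)\varpi(z)$, with all roots of $\varpi$ outside the unit circle. In the first-order case their model is $y_t=g(y_{t-1})+\varepsilon_t$, where
\begin{equation}\label{MS}
|g(x)|\le(1-r|x|^{-\rho})|x|\quad\text{for large }|x|\qquad[r>0,\ 0<\rho\le2].
\end{equation}
Under suitable conditions they prove ergodicity at subexponential or polynomial rates, which depend on $\rho$ and on the moments of the errors. Stability comes from the restoring drift in (\ref{MS}). The dynamics at moderate values are nearly arbitrary and play no part.

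In this paper we ask whether these roles can be exchanged. Suppose that there is no restoring drift at all, so that the process obeys an exact unit root equation unless its last value is moderate. Can the dynamics at moderate values make it stationary, and at what rate does it then mix? The simplest model in which the answer can be positive is
\begin{equation}\label{model}
y_t=\begin{cases}
\varphi_1y_{t-1}+\varphi_2y_{t-2}+\varepsilon_t&\text{if }|y_{t-1}|>\ell,\\
G(y_{t-1},y_{t-2})+\varepsilon_t&\text{if }|y_{t-1}|\le\ell,
\end{cases}
\end{equation}
with Gaussian errors. One may think of $G(x_1,x_2)=\theta_0+\theta_1x_1+\theta_2x_2$ with $|\theta_2|<1$, which gives an ordinary self-exciting threshold autoregressive (SETAR) model.

We determine the stationarity region of (\ref{model}). It consists of the open stationarity triangle of the linear AR(2) model together with the open base of the triangle, \emph{except for the midpoint of the base}. On the base we have $\varphi_1=2\cos\omega$ and $\varphi_2=-1$, and the $\beta$-mixing coefficients behave as follows.
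\begin{itemize}
\item If $\omega/\pi=a/b$ in lowest terms and $b\ge3$, then $\beta(n)=n^{1-b/2+o(1)}$, and $E|y_t|^s<\infty$ if and only if $s<b-2$.
\item For almost every $\omega$, $-\ln\beta(n)$ is of exact order $n^{1/3}$.
\item If $\omega/\pi$ is irrational with irrationality exponent $\chi$, the supremum of the $\gamma$ for which $\beta(n)=O(\exp\{-n^\gamma\})$ is $1/\max\{3,\chi\}$.
\end{itemize}
For example, the equation $y_t=y_{t-1}-\bm 1\{|y_{t-1}|>1\}y_{t-2}+\varepsilon_t$ has a stationary solution with $E|y_t|=\infty$. If the coefficient of $y_{t-1}$ is changed to $1.01$, the stationary solution has moments of all orders.

The mechanism is easy to describe informally. A large excursion is a sinusoid whose amplitude $A$ and phase wander slowly. It changes sign regularly, but usually steps over the band $[-\ell,\ell]$. When it does land in the band, it loses a fixed fraction of its amplitude. For a typical frequency this occurs about once in $A$ periods. An excursion of amplitude $A$ and length $n$ therefore has log-probability of order $-(A^2/n+n/A)$, and optimizing over $A$ gives $n^{1/3}$. For a rational frequency the sinusoid is sampled at only finitely many phases, and avoiding the band amounts to keeping a planar random walk in a wedge of angle $\pi/b$. The exit time has a finite mean exactly when the wedge is acute. Frequencies that are very well approximated by rationals move between these two behaviors as the horizon grows.

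Previous results on subgeometrically ergodic autoregressions assume a drift of the form (\ref{MS}); see Tuominen and Tweedie (1994), Fort and Moulines (2003), Douc, Fort, Moulines, and Soulier (2004), and Meitz and Saikkonen (2021, 2022, 2025). For first-order SETAR models, Chan, Petruccelli, Tong, and Woolford (1985) show that ergodicity depends only on the outermost regimes, and that it fails when these are driftless random walks. Work on higher-order threshold models, such as Boucher and Cline (2007), is mainly concerned with geometric ergodicity and transience. We know of no earlier ergodicity result for (\ref{model}) on the base of the triangle.

The closest related work is in probability and statistical physics. Dembo, Ding, and Yan (2019) study the probability that a linear Gaussian autoregression stays positive. For the roots $\{1,e^{\pm i\omega}\}$ they reduce it to Brownian motion in a cone and find that the decay exponent is discontinuous at rational angles. For the roots $e^{\pm i\omega}$ alone their probability decays exponentially for every $\omega$, whereas we need the probability of avoiding a band. The exit time from a wedge is classical (Spitzer, 1958; see Denisov and Wachtel, 2015, for random walks). Its role here parallels an observation of Biroli, Majumdar, and Schehr (2025): Brownian particles that are all reset when one of them reaches a threshold have a stationary state if there are more than two. These works do not cover our irrational case.

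Section 2 recalls the Markov chain theory we use, and Section 3 sets out the model. The results are stated in Section 4. Section 5 gives examples, including higher-order ones, and Section 6 concludes. Proofs are in the Appendix.

We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, $\{x\}$ for the fractional part of $x$, and $\nint{x}$ for the distance from $x$ to the nearest integer. The letters $c$ and $C$ denote positive constants that may depend on the model and change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Because $\pi$ is needed as a number, stationary distributions are denoted by $\mu$.

\section{Markov chains and subgeometric ergodicity}

Let $P$ be the transition kernel of a Markov chain on $\mathbb R^p$, and write $PV(x)=\int V(x')P(x;dx')$. For every chain in this paper, $P^p$ has a Lebesgue density that is bounded away from zero on compact subsets of $\mathbb R^p\times\mathbb R^p$. Such a chain is irreducible and aperiodic, and compact sets are small. It has at most one stationary distribution $\mu$, which is equivalent to Lebesgue measure.

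For $f\ge1$ and a signed measure $m$, let $\|m\|_f=\sup_{|f_0|\le f}|m(f_0)|$. The choice $f\equiv1$ gives the total variation norm. The chain is $(f,r)$-ergodic if $\mu(f)<\infty$ and $r(n)\|P^n(x;\cdot)-\mu\|_f\to0$ for almost all $x$. The $\beta$-mixing coefficients always refer to the stationary chain, so that
\begin{equation}\label{beta}
\beta(n)=\tfrac12\int\|P^n(x;\cdot)-\mu\|_{TV}\,\mu(dx).
\end{equation}
We use two known criteria. In both, $D$ is a compact set of positive Lebesgue measure.

\medskip\noindent\textbf{Criterion D} (drift). \emph{Suppose $V\ge1$ is measurable and locally bounded, and $PV\le V-cV^{\lambda}+C\bm 1_D$ with $0<\lambda\le1$. If $\lambda=1$, the chain is geometrically ergodic. If $\lambda<1$, it is $(V^{1-\delta(1-\lambda)},n^{\delta-1})$-ergodic for every $\delta\in[1,1/(1-\lambda)]$, and $n^{\lambda/(1-\lambda)}\beta(n)\to0$.}

\medskip\noindent\textbf{Criterion R} (return times). \emph{Let $r\ge1$ be nondecreasing with $\ln r(n)/n\downarrow0$. Suppose the first return time $\tau$ to $D$ is almost surely finite from every initial value, and $\sup_{x\in D}E_x\sum_{k=0}^{\tau}r(k)<\infty$. Then the chain is $(1,r)$-ergodic and $r(n)\beta(n)\to0$.}

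\medskip
For Criterion D see Douc et al.\ (2004), Meitz and Saikkonen (2022, Thm 1), and Meitz and Saikkonen (2021, Thm 2(d)). Criterion R is due to Nummelin and Tuominen (1983, Thms 2.2 and 2.7); see also Tuominen and Tweedie (1994, Thm 2.1).

\section{Model and assumptions}

We consider model (\ref{model}) with $\ell>0$, and the Markov chain $\bm y_t=(y_t,y_{t-1})$.

\begin{assumption}
The function $G$ is measurable, and there are $\theta\in[0,1)$ and $K_0<\infty$ such that $|G(x_1,x_2)|\le\theta|x_2|+K_0$ whenever $|x_1|\le\ell$.
\end{assumption}

\begin{assumption}
The errors $\varepsilon_t$ are IID $N(0,\sigma^2)$ with $\sigma>0$, and independent of $\bm y_0$.
\end{assumption}

Assumption 1 requires only boundedness of $G$ on compact sets, and the band may be arbitrarily narrow. The value $\theta=1$ cannot be admitted, because it would allow the inner regime to coincide with a unit root outer regime.

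Let $\nu=\min\{t\ge0:|y_t|\le\ell\}$. By the \emph{free process} we mean the linear autoregression that always follows the outer regime, with the same initial value and errors as $y_t$. The two processes agree up to and including time $\nu$.

Our main interest is in the case
\begin{equation}\label{cyc}
\varphi_1=2\cos\omega,\qquad\varphi_2=-1,\qquad\omega=\pi\alpha,\qquad0<\alpha<1,
\end{equation}
in which a complex companion form is convenient. Rescale $y_t$ so that $\sigma=\sin\omega$, put $\xi_t=\varepsilon_t/\sigma$, and identify $\bm y_t$ with
\[
z_t=(e^{i\omega}y_t-y_{t-1})/\sin\omega .
\]
Then $y_t=\Im z_t$ and $y_{t-1}=\Im(e^{-i\omega}z_t)$. The band corresponds to the strip $\cS=\{z:|\Im z|\le\ell\}$, and the model becomes
\[
z_t=e^{i\omega}\bigl(\Theta(z_{t-1})+\xi_t\bigr).
\]
Here $\Theta(z)=z$ outside $\cS$. If $z\in\cS$ corresponds to $(x_1,x_2)$, then $\Theta(z)=(G(x_1,x_2)-e^{-i\omega}x_1)/\sin\omega$. By Assumption 1 there is a constant $K$ such that
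\begin{equation}\label{contr}
\Theta(z)\in\cS\quad\text{and}\quad|\Theta(z)|\le\theta|z|+K\qquad\text{for }z\in\cS .
\end{equation}
The free process started from $z$ is
\[
Z_t=e^{i\omega t}(z+w_t),\qquad w_t=\sum_{j=1}^te^{-i\omega(j-1)}\xi_j .
\]
The partial sums of $e^{-2i\omega j}$ are bounded, so the planar random walk $w_t$ has covariance matrix $\frac t2I_2+O(1)$.

\section{Results}

The first theorem gives the stationarity region.

\begin{thm}
Let Assumptions 1 and 2 hold, and let $(\varphi_1,\varphi_2)\in\mathbb R^2$. The chain $\bm y_t$ has a stationary distribution if and only if either
\begin{enumerate}
\item[(i)] all roots of $1-\varphi_1z-\varphi_2z^2$ lie outside the unit circle, or
\item[(ii)] $\varphi_2=-1$ and $0<|\varphi_1|<2$.
\end{enumerate}
It is geometrically ergodic in case (i) but not in case (ii).
\end{thm}

Case (i) is routine and is included for completeness. Case (ii) is (\ref{cyc}) with $\alpha\ne1/2$. We treat irrational and rational $\alpha$ in turn.

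\subsection{Subexponential case}

For integers $q\ge1$ put $L_q(n)=\ln(e+n/q^3)$, and define
\begin{align*}
\Lambda_-(n)&=n^{1/3}\wedge\min_{q\ge1}\bigl[\,qL_q(n)+n\nint{q\alpha}\,\bigr],\\
\Lambda_+(n)&=n^{1/3}\wedge\min_{q\ge1}\bigl[\,(q+n\nint{q\alpha})L_q(n)\,\bigr].
\end{align*}
Note that $\Lambda_-(n)\le\Lambda_+(n)\le\Lambda_-(n)\ln(e+n)$.

\begin{thm}
Let Assumptions 1 and 2 hold, and let (\ref{cyc}) hold with $\alpha$ irrational. Then $\bm y_t$ has a stationary distribution $\mu$, and there are $c,C>0$ such that, for all large $n$,
\[
e^{-C\Lambda_+(n)}\le\beta(n)\le e^{-c\Lambda_-(n)} .
\]
For almost every $\bm x$, the same bounds hold for $\|P^n(\bm x;\cdot)-\mu\|_{TV}$ when $n$ is large.
\end{thm}

The term indexed by $q$ is the cost of an excursion that imitates a frequency with denominator $q$. It stays in wedges of angle $\pi/q$, and the error in the frequency makes it change wedges about $n\nint{q\alpha}$ times. To see when such excursions matter, let $\chi\in[2,\infty]$ be the irrationality exponent of $\alpha$. This is the supremum of the $\kappa$ for which $\nint{q\alpha}\le q^{1-\kappa}$ has infinitely many solutions $q$.

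\begin{cor}
\begin{enumerate}
\item[(i)] The coefficients $\beta(n)$ decay faster than any power of $n$, and $\mu$ has finite moments of all orders.
\item[(ii)] We have $-\ln\beta(n)\asymp n^{1/3}$ as $n\to\infty$ if and only if $\inf_qq^2\nint{q\alpha}>0$. In that case $-\ln\mu(|\bm x|\ge A)\asymp A^{1/2}$ as $A\to\infty$.
\item[(iii)] $\displaystyle\liminf_{n\to\infty}\frac{\ln\ln(1/\beta(n))}{\ln n}=\frac1{3\vee\chi}$.
\end{enumerate}
\end{cor}

The condition in (ii) holds whenever $\chi<3$, and hence for almost every $\alpha$. The exponents $1/3$ and $1/2$ are the ones that Theorem 2 of Meitz and Saikkonen (2022) gives for Gaussian errors and $\rho=3/2$. For a typical frequency, the band thus has the same effect as a restoring drift of size $|x|^{-1/2}$.

\subsection{Polynomial case}

\begin{thm}
Let Assumptions 1 and 2 hold, and let (\ref{cyc}) hold with $\alpha=a/b$ in lowest terms and $b\ge3$. Then $\bm y_t$ has a stationary distribution $\mu$, and the following hold for $s,\gamma\ge0$.
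\begin{enumerate}
\item[(i)] With $f(\bm x)=1+|\bm x|^s$ and $r(n)=n^\gamma$, the chain is $(f,r)$-ergodic if $s+2\gamma<b-2$, and it is not if $s+2\gamma>b-2$.
\item[(ii)] $cn^{1-b/2}\le\beta(n)\le n^{1-b/2+o(1)}$ as $n\to\infty$.
\item[(iii)] $\int|x_1|^s\mu(d\bm x)<\infty$ if and only if $s<b-2$.
\end{enumerate}
\end{thm}

The trade-off in (i) has the same form as the one in Theorem 3 of Meitz and Saikkonen (2022) with $\rho=2$. There the exponents are limited by the size of the drift and the moments of the errors. Here they are set by the denominator $b$, and they do not depend on $\ell$, $G$, or $\sigma$.

\section{Illustrative examples}

\subsection{Example of a second-order SETAR model}

Consider the model
\[
y_t=\varphi_1y_{t-1}-\bm 1\{|y_{t-1}|>\ell\}\,y_{t-2}+\varepsilon_t ,
\]
which satisfies Assumption 1 with $\theta=0$. The results above give the following.
\begin{center}
\begin{tabular}{cccc}
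\hline
$\varphi_1$&period $2\pi/\omega$&$\beta(n)$&finite moments\\
\hline
$0$&$4$&\multicolumn{2}{c}{no stationary distribution}\\
$1$&$6$&$n^{-1/2+o(1)}$&$s<1$\\
$\sqrt2$&$8$&$n^{-1+o(1)}$&$s<2$\\
$\sqrt3$&$12$&$n^{-2+o(1)}$&$s<4$\\
$2\cos(\pi/\sqrt2)$&$2\sqrt2$&$-\ln\beta(n)\asymp n^{1/3}$&all\\
\hline
\end{tabular}
\end{center}
Thus a band stabilizes a unit root at the annual frequency in monthly data, but not in quarterly data.

Now let $\varphi_1\in(-2,2)$ be a rational number other than $0$ and $\pm1$. Then $e^{i\omega}$ is algebraic. It is not a root of unity, since $\varphi_1=e^{i\omega}+e^{-i\omega}$ is not an algebraic integer. By Baker (1975, Thm 3.1), a nonzero linear form in fixed logarithms of algebraic numbers, with integer coefficients bounded by $B\ge2$, exceeds $B^{-C}$ in modulus. Applied to $i\omega$ and $i\pi$, this gives $\chi<\infty$. Hence all moments are finite and $\beta(n)=O(\exp\{-n^c\})$.

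\subsection{Example of a higher-order model}

Stable short-run dynamics can be added as in the examples of Meitz and Saikkonen (2022), by letting a filtered series follow the nonlinear equation. Their unit root factor $1-z$ is then replaced by $1-2z\cos\omega+z^2$.

\begin{prop}
Let $\varpi$ be a polynomial of degree $p-2\ge1$ with $\varpi(0)=1$ and all roots outside the unit circle. Suppose that $u_t=\varpi(L)y_t$, with $L$ the lag operator, follows model (\ref{model}) under the hypotheses of Theorem 2 (respectively, Theorem 3). Then the conclusions of Theorem 2 and its corollary (respectively, Theorem 3) hold for $\bm y_t=(y_t,\dots,y_{t-p+1})$.
\end{prop}

\section{Conclusions}

A restoring drift is not needed for the ergodicity of an autoregression with cyclical unit roots. A contracting regime on an arbitrarily narrow band suffices at every frequency in $(0,\pi)$ except $\pi/2$. The resulting rates are subgeometric, and they change between polynomial and faster than polynomial in every interval of frequencies.

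Two small gaps remain. Our bounds on $\beta(n)$ differ by a factor $n^{o(1)}$ at rational frequencies, and our bounds on $\ln\beta(n)$ may differ by a logarithmic factor when $\alpha$ is irrational and $\inf_qq^2\nint{q\alpha}=0$. We have also not treated non-Gaussian errors, smooth transitions between the regimes, or several pairs of unit roots.

\section*{Appendix}

We begin with a lower bound for the stationary distribution.

\begin{lem}\label{last}
Suppose $\mu$ exists, and let $D$ be a bounded Borel subset of $\{\bm x:|x_1|\wedge|x_2|>\ell\}$. There is $c>0$ such that, for all Borel sets $B$,
\[
\mu(B)\ge c\sum_{n\ge0}\int_D\Pr\nolimits_{\bm x}(\nu>n,\ \bm y_n\in B)\,d\bm x .
\]
\end{lem}

\begin{proof}
For the two-sided stationary process, consider the events
\[
\{|y_{-n-2}|\le\ell,\ \ \bm y_{-n}\in D,\ \ |y_t|>\ell\text{ for }-n\le t\le0,\ \ \bm y_0\in B\},\qquad n\ge0 .
\]
They are disjoint, because on the $n$th event the last visit to the band up to time $0$ occurs at time $-n-2$. On $D$, the measure $\int_{|x_1|\le\ell}\mu(d\bm x)P^2(\bm x;\cdot)$ dominates a positive multiple of Lebesgue measure. The Markov property completes the proof.
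\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
The assertions about case (ii) follow from Theorems 2 and 3, whose proofs do not use Theorem 1. Let $\bm F$ be the companion matrix of the outer regime, with eigenvalues $\lambda_1,\lambda_2$ and $|\lambda_1|\ge|\lambda_2|$.

In case (i) we have $|\varphi_2|<1$ and $\varrho=\varphi_1/(1-\varphi_2)\in(-1,1)$. The positive definite form $Q_0(\bm x)=x_1^2-2\varrho x_1x_2+x_2^2$ satisfies
\[
Q_0(\bm F\bm x)=Q_0(\bm x)-(1-\varphi_2^2)(x_2-\varrho x_1)^2 .
\]
Hence $Q(\bm x)=Q_0(\bm x)+\epsilon\sum_{j\ge0}|\bm F^j\bm x|^2$ satisfies $Q(\bm F\bm x)\le Q(\bm x)-\epsilon|\bm x|^2$. For $|x_1|\le\ell$,
\[
Q(G(\bm x),x_1)-Q(\bm x)\le\bigl[(1+C\epsilon)\theta^2-1\bigr]x_2^2+C(1+|x_2|).
\]
The error adds only a constant to the expectation of $Q$. So for small $\epsilon$, Criterion D applies with $V=1+Q$ and $\lambda=1$.

Now suppose that neither (i) nor (ii) holds. By Lemma \ref{last} it suffices to find a set $D$ for which $\sum_n\int_D\Pr_{\bm x}(\nu>n)d\bm x=\infty$. This depends only on the free process, which we denote by $y_t$ in the rest of this proof. There are three cases.

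\emph{Case 1: $|\lambda_1|>1$, or $\lambda_1=\lambda_2=\pm1$.} The impulse responses satisfy $h_j-\lambda_2h_{j-1}=\lambda_1^j$, so $\operatorname{Var}y_t\ge ct^3$. Thus there is $t_0$ with $\sum_{t>t_0}\Pr_{\bm x}(|y_t|\le\ell)\le1/4$ for all $\bm x$. As $\bm F$ is not nilpotent, the means $E_{\bm x}y_t$, $-1\le t\le t_0$, are nonzero linear functions of $\bm x$. On a suitable ball $D$ they are all so large in absolute value that $\Pr_{\bm x}(\nu=\infty)\ge1/2$.

\emph{Case 2: $\lambda_1=\pm1$ and $|\lambda_2|<1$.} Replacing $y_t$ by $(-1)^ty_t$ if necessary, assume $\lambda_1=1$. Then $u_t=y_t-\lambda_2y_{t-1}$ is a random walk, $\Delta y_t=y_t-y_{t-1}$ is a stable AR(1) process, and $(1-\lambda_2)y_t=u_t-\lambda_2\Delta y_t$. Take $D=(\ell,\ell+1)^2$ and $j=\lceil(\ln n)^{2/3}\rceil$. The event that $y_t\in(\ell+t,\ell+t+1)$ for $1\le t\le j$ requires only bounded errors, so its probability is at least $e^{-Cj}=n^{-o(1)}$. During the next $n$ periods $u_t\ge u_j$ holds throughout with probability at least $cn^{-1/2}$, while $\max|\Delta y_t|>(1-\lambda_2)j/2$ has probability at most $Cne^{-cj^2}=o(1/n)$. Therefore $\Pr_{\bm x}(\nu>n)\ge n^{-1/2-o(1)}$ uniformly on $D$.

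\emph{Case 3: $\varphi_1=0$ and $\varphi_2=\pm1$.} Up to signs, the even and odd subsequences are independent random walks. Therefore $\Pr_{\bm x}(\nu>n)\ge c/n$ on $D=(\ell,\ell+1)^2$.
\end{proof}

From now on (\ref{cyc}) holds and we use the complex coordinate. Put $M_n=\max_{0\le s\le t\le n}|w_t-w_s|$. By L\'evy's inequality,
\begin{equation}\label{levy}
\Pr(M_n\ge u)\le Ce^{-cu^2/n}.
\end{equation}
Let $R=|z_0|+(K+M_n)/(1-\theta)$, and consider times up to $n$. Until the first visit to $\cS$ we have $|z_t|\le R$. If $|z_t|\le R$ at a visit, then by (\ref{contr}) the modulus is at most $\theta R+K+M_n\le R$ up to and including the next visit. Hence $\max_{t\le n}|z_t|\le R$, and
\begin{equation}\label{max}
\Pr\nolimits_z\Bigl(\max_{t\le n}|z_t|\ge A\Bigr)\le Ce^{-cA^2/n}\qquad\text{for }A\ge2|z|+C .
\end{equation}

The proof of Theorem 2 needs two more lemmas. The first bounds the waiting time for a visit to the band. Let $a_k/q_k$ $(k\ge0)$ be the continued fraction convergents of the irrational number $\alpha$, and let $\delta_k=|q_k\alpha-a_k|$. Recall that $q_{k+2}\ge2q_k$ and $1/(2q_{k+1})<\delta_k<1/q_{k+1}$. Define the continuous nondecreasing function
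\[
T(A)=1\vee A\vee\max_{k\ge0}\bigl[(A^2/q_k^2)\wedge q_{k+1}\bigr],\qquad A\ge0 .
\]
Splitting the maximum at the index $k$ gives $T(A)\le A\vee q_k\vee(A^2/q_k^2)$. From this and the definition,
\begin{equation}\label{T}
T(A)\le A^2/q_k^2\ \text{ if }A\ge q_k^2,\qquad T(A)\ge A^2/q_k^2\ \text{ if }q_{k+1}>T(A).
\end{equation}
In particular, $T(A)=o(A^2)$.

\begin{lem}\label{hit}
Let $\alpha$ be irrational. There is $c_0>0$ such that $\Pr_z(\nu\le3T(|z|))\ge c_0$ for all large $|z|$.
\end{lem}

\begin{proof}
Write $z=Ae^{i\pi\phi}$ and $T=T(A)$. Let $X$ be the number of times $t\in(T,3T]$ at which $Z_t\in\cS$ and $|Z_t|\ge A/2$. We show that
\begin{equation}\label{two}
EX\ge c\,\frac TA\qquad\text{and}\qquad\sup_{z'\in\cS,\ |z'|\ge A/2}\ \sum_{1\le t\le2T}\Pr\nolimits_{z'}(Z_t\in\cS)\le C\,\frac TA .
\end{equation}
The strong Markov property then gives $cT/A\le\Pr(X\ge1)(1+CT/A)$. This proves the lemma, because $T\ge A$.

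\step{Step 1: The first inequality in (\ref{two}).} Choose $k$ with $q_k\le T<q_{k+1}$, and put $v=\sqrt T/A$. By (\ref{T}), $v\ge1/q_k$, and $v\to0$ as $A\to\infty$. As $t$ runs through $q_k$ consecutive integers, the points $t\alpha+\phi$ modulo one lie, one by one, within $\delta_k\le v$ of the points of a grid with spacing $1/q_k$. So at least $\lfloor2vq_k\rfloor\ge vq_k$ of them satisfy $\nint{t\alpha+\phi}\le2v$. The interval $(T,3T]$ contains at least $T/q_k$ disjoint blocks of this kind, and hence at least $Tv$ such times.

At each of these times the mean $e^{i\omega t}z$ is within $2\pi\sqrt T$ of the real axis. The density of $Z_t$ is therefore at least $c/T$ on a rectangle in $\cS$ with sides $2\ell$ and $\sqrt T$, lying within $C\sqrt T\le A/2$ of the mean. Thus $EX\ge cTv/\sqrt T=cT/A$.

\step{Step 2: The second inequality in (\ref{two}).} For $z'$ as in (\ref{two}), $|\Im(e^{i\omega t}z')|\ge\frac A2\nint{t\alpha}-\ell$. Also $\operatorname{Var}(\Im Z_t)=\sum_{j\le t}\sin^2(j\omega)\asymp t$. It follows that
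\[
\Pr\nolimits_{z'}(Z_t\in\cS)\le Ct^{-1/2}\exp\{-cA^2\nint{t\alpha}^2/t\}.
\]
Divide the times into intervals $[s,2s)$, where $s\le2T$ is a power of two. To each interval attach the index $k$ with $q_k\le4s<q_{k+1}$. On that interval, $|t\alpha-ta_k/q_k|<1/(2q_k)$.

If $q_k$ does not divide $t$, then $\nint{t\alpha}\ge\frac12\nint{ta_k/q_k}$. Each value $j/q_k$ of $\nint{ta_k/q_k}$ occurs at most $10s/q_k$ times in the interval. These times therefore contribute at most
\[
Cs^{-1/2}\frac s{q_k}\sum_{j\ge1}\exp\Bigl\{-\frac{cA^2j^2}{q_k^2s}\Bigr\}\le\frac{Cs}A ,
\]
and the sum over $s$ is at most $CT/A$.

If $t=jq_k$, then $\nint{t\alpha}=j\delta_k$. Over all the intervals attached to a given $k$, these times contribute at most
\[
C\sum_{1\le j\le2T/q_k}(jq_k)^{-1/2}\exp\Bigl\{-\frac{cA^2\delta_k^2j}{q_k}\Bigr\}\le C\Bigl(\frac{\sqrt T}{q_k}\wedge\frac{q_{k+1}}A\Bigr).
\]
We use the second bound when $q_{k+1}\le T$. Otherwise we use the first, noting that then $q_k\ge A/\sqrt T$ by (\ref{T}). Since $q_{k+2}\ge2q_k$, both sums over $k$ are at most $CT/A$.
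\end{proof}

The next lemma bounds from below the probability of following a given path while avoiding the band. The path may be randomized. It may also meet the band, at a cost proportional to the expected number of meetings.

\begin{lem}\label{path}
There are constants $\varrho_*\ge1$, $C_*$, and $C$ with the following property. Let $\varrho_0,\dots,\varrho_N\ge\varrho_*$ satisfy $|\varrho_t^2-\varrho_{t-1}^2|\le1$. Let $\zeta_0=0,\zeta_1,\dots,\zeta_N$ be bounded complex random variables such that $|\zeta_N|\ge A+C_*(\varrho_N+|\zeta_N-\zeta_{N-1}|)$, where $N\ge2$. Put
\[
m_t=\Im(e^{i\omega t}\zeta_t),\qquad p_t=\sup_{|y|\le\varrho_t}\Pr(|m_t+y|<2\ell).
\]
Then, for all $z\notin\cS$ with $|z|\le2\ell$,
\[
-\ln\Pr\nolimits_z(|z_N|\ge A)\le C+C\sum_{t=1}^N\bigl(E|\zeta_t-\zeta_{t-1}|^2+p_t+\varrho_t^{-2}\bigr).
\]
\end{lem}

\begin{proof}
Take $\zeta$ independent of $\bm\xi=(\xi_1,\dots,\xi_N)$. Let $\cK$ be the event that $|w_t|\le\varrho_t$ for all $t\le N$.

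\step{Step 1: Bounding $\Pr(\cK)$.} Put $t_0=0$ and $t_{j+1}=t_j+\lfloor\varrho_{t_j}^2/2\rfloor$, where $\varrho_t=\varrho_N$ for $t>N$. On the $j$th block, $\varrho_t^2/\varrho_{t_j}^2\in[1/2,3/2]$. The increments of $w$ after time $t_j$ form a rotated copy of $w$. By Donsker's theorem, if $\varrho_*$ is large and $|w_{t_j}|\le\varrho_{t_j}/2$, then with conditional probability at least $c$ we have $|w_t|\le\frac23\varrho_{t_j}\le\varrho_t$ throughout the block and $|w_{t_{j+1}}|\le\frac13\varrho_{t_j}\le\frac12\varrho_{t_{j+1}}$. Each complete block contributes at least $1/4$ to $\sum\varrho_t^{-2}$. Hence
\begin{equation}\label{tube}
-\ln\Pr(\cK)\le C+C\sum_{t=1}^N\varrho_t^{-2}.
\end{equation}

\step{Step 2: Pushing paths out of the band.} Define the $N\times N$ matrix $\bm\Phi$ by $(\bm\Phi y)_t=(y_t-2y_{t-1}\cos\omega+y_{t-2})/\sin\omega$, with zero initial values. The free path $(y_1,\dots,y_N)$ started from $z$ has density proportional to $\exp\{-\frac12|\bm\Phi y+\bm e|^2\}$, where $\bm e$ accounts for the initial values and $|\bm e|\le C$. The free path started from zero is $Y=\bm\Phi^{-1}\bm\xi$, and $|Y_t|\le\varrho_t$ on $\cK$.

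Let $\psi(y)=y$ for $|y|\ge2\ell$, and $\psi(y)=\operatorname{sgn}(y)(\ell+|y|/2)$ for $|y|<2\ell$. For fixed $\zeta$, the map $Y\mapsto(\psi(m_t+Y_t))_{t\le N}$ is injective and piecewise affine. Write its value as $Y+m+d$, and put $I_t=\bm 1\{|m_t+Y_t|<2\ell\}$. Then $|d_t|\le\ell I_t$, and the Jacobian is $2^{-\sum I_t}$.

Almost every path in the image of $\cK$ avoids the band, so along it the chain agrees with the free process. Its endpoint satisfies $|z_N-e^{i\omega N}\zeta_N|\le C_*(\varrho_N+|\zeta_N-\zeta_{N-1}|)$ for a suitable constant $C_*$, and so $|z_N|\ge A$. Changing variables and averaging over $\zeta$, we obtain
\[
\Pr\nolimits_z(|z_N|\ge A)\ge E\Bigl[\bm 1_{\cK}\,2^{-\sum I_t}\exp\bigl\{-\bm\xi'\bm v-\tfrac12|\bm v|^2\bigr\}\Bigr],\qquad\bm v=\bm e+\bm\Phi m+\bm\Phi d .
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
-\ln\Pr\nolimits_z(|z_N|\ge A)\le-\ln\Pr(\cK)+E\Bigl[\sum_tI_t+\tfrac12|\bm v|^2+\bm\xi'\bm v\Bigm|\cK\Bigr].
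\end{equation}

\step{Step 3: Bounding (\ref{jensen}).} On $\cK$ we have $E[I_t\mid\bm\xi]\le p_t$. With $\zeta_{-1}=0$,
\[
(\bm\Phi m)_t\sin\omega=\Im\bigl[e^{i\omega t}(\zeta_t-\zeta_{t-1})-e^{i\omega(t-2)}(\zeta_{t-1}-\zeta_{t-2})\bigr],
\]
so that $|\bm v|^2\le C(1+\sum|\zeta_t-\zeta_{t-1}|^2+\sum I_t)$. The event $\cK$ is invariant under $\bm\xi\mapsto-\bm\xi$, which gives $E[\bm\xi'(\bm e+\bm\Phi m)\mid\cK]=0$. Finally, $|\bm\xi'\bm\Phi d|\le C\sum_tI_t(|\xi_t|+|\xi_{t+1}|+|\xi_{t+2}|)$. For $j=0,1,2$, Jensen's inequality and $p_t\le1$ yield
\[
E\Bigl[\sum_tp_t|\xi_{t+j}|\Bigm|\cK\Bigr]\le\ln\frac{E\exp\{\sum_tp_t|\xi_{t+j}|\}}{\Pr(\cK)}\le C\sum_tp_t-\ln\Pr(\cK).
\]
Inserting these bounds and (\ref{tube}) in (\ref{jensen}) proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 2}]
Steps 1 and 2 give the upper bounds, and Steps 3 and 4 the lower bounds.

\step{Step 1: Drift over blocks of time.} We use a drift inequality over state-dependent horizons, a standard device (see Connor and Fort, 2009). Put
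\[
H(A)=\int_0^AT(u)^{-1/2}du,\qquad V(z)=\exp\{\epsilon H(|z|)\}.
\]
The function $H$ is increasing and concave, and $A/\sqrt{T(A)}\le H(A)\le A$.

Start from $|z|=A$. Write $T=T(A)$ and $M=M_{\lfloor4T\rfloor}$, and stop at $\varsigma=1+(\nu\wedge\lfloor3T\rfloor)\le4T$. If $\nu>3T$, then $|z_\varsigma|\le A+M$. Otherwise (\ref{contr}) gives $|z_\varsigma|\le\theta A+K+2M$. By concavity,
\[
H(|z_\varsigma|)-H(A)\le\frac{2M}{\sqrt T}-\bm 1\{\nu\le3T\}\,\frac{(1-\theta)A-K}{\sqrt T}.
\]
By (\ref{levy}) we can fix $\epsilon$ so small that $E\exp\{2\epsilon M/\sqrt T\}\le1+c_0/4$ for all $A$. The last fraction in the display tends to infinity with $A$. Lemma \ref{hit} therefore gives an $A_0$ such that, for $A>A_0$,
\[
E_zV(z_\varsigma)/V(z)\le E\bigl[e^{2\epsilon M/\sqrt T}\bigl(1-\tfrac12\bm 1\{\nu\le3T\}\bigr)\bigr]\le1+\frac{c_0}4-\frac{c_0}2=:\lambda<1 .
\]

Iterate to obtain stopping times $0=\varsigma_0<\varsigma_1<\cdots$. Let $J$ be the first $j$ for which $z_{\varsigma_j}$ lies in $D=\{|z|\le A_0\}$. Then $\lambda^{-(j\wedge J)}V(z_{\varsigma_{j\wedge J}})$ is a supermartingale. Let $A>0$ now be arbitrary. The event $\varsigma_J>n$ requires either $|z_{\varsigma_j}|>A$ for some $j<J$, or $J>n/(4T(A))$. Thus
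\[
\Pr\nolimits_z(\varsigma_J>n)\le V(z)\bigl(e^{-\epsilon H(A)}+\lambda^{n/(4T(A))}\bigr).
\]
Choosing $A$ so that $H(A)T(A)=n$, we obtain the bound $2V(z)e^{-cH(A)}$.

\step{Step 2: Comparing $H(A)$ with $\Lambda_-(n)$.} For this $A$ write $H=H(A)$ and $T=T(A)$, and note that $A\ge1$. If $T=A$, then $H\ge\sqrt A$, so $H^3\ge HA=n$.

Otherwise $T=(A^2/q^2)\wedge q_{k+1}>A$ for some $q=q_k$, and then $A>q^2$. We have
\[
H=\frac nT\ge n\nint{q\alpha},\qquad H\ge\frac A{\sqrt T}\ge q,\qquad H\ge\int_{q^2}^A\frac qu\,du=q\ln\frac A{q^2},
\]
where the last inequality uses (\ref{T}). Consequently $n/q^3\le(H/q)(A/q^2)^2\le(H/q)e^{2H/q}$, which gives $qL_q(n)\le CH$. In both cases $H\ge c\Lambda_-(n)$. Since $PV$ is bounded on $D$, the return time $\tau$ to $D$ satisfies
\begin{equation}\label{tau}
\sup_{z\in D}\Pr\nolimits_z(\tau>n+1)\le Ce^{-c\Lambda_-(n)} .
\end{equation}

As a function of real $n\ge0$, $\Lambda_-$ is nonnegative, nondecreasing, and concave. So it is subadditive, and $\Lambda_-(n)/n\downarrow0$. Moreover
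\begin{equation}\label{super}
\Lambda_-(n)/\ln n\to\infty .
\end{equation}
Indeed, for any fixed $\bar q$, the terms with $q\le\bar q$ grow linearly in $n$, those with $\bar q<q\le n^{1/4}$ exceed $\frac14\bar q\ln n$, and the others exceed $n^{1/4}$. By (\ref{tau}) and (\ref{super}), Criterion R applies with $r(n)=\exp\{c'\Lambda_-(n)\}$ for small $c'$. This proves the existence of $\mu$ and the upper bounds.

\step{Step 3: The tail of $\mu$.} We show that, for all large $N$ and all $A>0$,
\begin{equation}\label{tail}
-\ln\mu(|z|\ge A)\le C\bigl(A^2/N+\Lambda_+(N)\bigr).
\end{equation}
By monotonicity we may assume that $A/\sqrt N$ exceeds a large constant. Fix an integer $1\le q\le\lceil N^{1/3}\rceil$, and write $q\alpha=a+\delta$ with $a\in\mathbb Z$ and $|\delta|=\nint{q\alpha}$. For real $t>0$ define
\begin{gather*}
r_t^2=q^2\vee\Bigl(\frac{\nint{t\delta}}{|\delta|}\wedge\frac tq\Bigr),\qquad A_t=\bigl(t^{2/3}\wedge\sqrt{qt}\bigr)+\frac{2At}N,\\
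\epsilon_t=\frac{q(r_t-q)}{A_t},\qquad\eta_t=\epsilon_t\bigl(\tfrac12-\{t\delta\}\bigr),
\end{gather*}
and let $r_0=q$. Let $U$ be uniform on $\{1,\dots,q\}$, and let $\Gamma$ be independent of $U$ and uniform on the unit disc. We apply Lemma \ref{path} with
\[
\zeta_t=A_te^{i\pi(U+\eta_t)/q}+(t^{2/3}\wedge q)\Gamma,\qquad\varrho_t^2=\varrho_*^2+r_t^2/4 .
\]
The function $r_t^2$ is 1-Lipschitz, so $\varrho_t$ is admissible.

We first bound $p_t$. If $r_t>q$, then $t>q^3$ and $r_t\le\sqrt{t/q}\le A_t/q$. Thus $\epsilon_t\in[0,1]$ for all $t$. It follows that $\{t\delta\}+\eta_t=(1-\epsilon_t)\{t\delta\}+\epsilon_t/2$ lies in $[\epsilon_t/2,1-\epsilon_t/2]$. The contribution of the first term of $\zeta_t$ to $m_t$ is
\[
m_t^0=A_t\sin\bigl(\pi(ta+U+t\delta+\eta_t)/q\bigr),
\]
and so $|m_t^0|\ge2A_t\nint{t\delta+\eta_t}/q\ge r_t-q$. For $|y|\le\varrho_t$, the inequality $|m_t+y|<2\ell$ forces $|m_t^0|\le q+2\ell+\varrho_*+r_t/2$. Hence it forces both $r_t\le Cq$ and $|m_t^0|\le Cq$. The latter event depends only on $U$ and has probability at most $C(q/A_t+1/q)$. Given $U$, the density of $m_t$ is at most $C/(t^{2/3}\wedge q)$. Therefore $p_t\le Ct^{-2/3}$ for $t\le q^{3/2}$, and
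\[
p_t\le C\bigl(A_t^{-1}+q^{-2}\bigr)\bm 1\{r_t\le Cq\}\qquad\text{for }t>q^{3/2}.
\]
This is at most $Ct^{-2/3}$ if $t\le q^3$, and at most $Cr_t^{-2}$ if $t>q^3$. With $R=\int_0^Nr_t^{-2}dt$, we conclude that $\sum_{t\le N}(p_t+\varrho_t^{-2})\le C(q+R)$.

Next we bound the increments of $\zeta$. The function $\eta_t$ vanishes near the jumps of $\{t\delta\}$, so it is continuous and piecewise smooth. Where $r_t>q$ we have $|r_t'|\le1/r_t$, $A_t'/A_t\le1/t$, and $r_t^2\le t\wedge|\delta|^{-1}$. Hence, almost everywhere there,
\[
\frac{A_t}q|\eta_t'|\le|r_t'|+r_t\frac{A_t'}{A_t}+r_t|\delta|\le\frac3{r_t},
\]
while $\eta_t=0$ elsewhere. It follows that
\[
\sum_{t=1}^N|\zeta_t-\zeta_{t-1}|^2\le\int_0^N|\zeta_t'|^2dt\le C\bigl(A^2/N+qL_q(N)+R\bigr).
\]
Also $|\zeta_N|\ge2A$, $\varrho_N\le C\sqrt N$, and $|\zeta_N-\zeta_{N-1}|\le C+2A/N$, so the condition on $\zeta_N$ in Lemma \ref{path} holds. The initial values allowed in that lemma have positive $\mu$-measure. By stationarity,
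\[
-\ln\mu(|z|\ge A)\le C\bigl(A^2/N+qL_q(N)+R\bigr).
\]

It remains to bound $R$. For $q=\lceil N^{1/3}\rceil$, the trivial bound $R\le N/q^2$ gives $qL_q(N)+R\le CN^{1/3}$. For general $q$ put $B=q+N|\delta|$. The set of $t\in[0,N]$ with $(\nint{t\delta}/|\delta|)\wedge(t/q)\le u$ has measure at most $2u(N|\delta|+1)+qu\le3Bu$. By rearrangement,
\[
R\le\int_0^N\Bigl(q^2\vee\frac t{3B}\Bigr)^{-1}dt\le6B\,L_q(N).
\]
Values $q>N^{1/3}$ do not affect $\Lambda_+(N)$, so (\ref{tail}) follows.

\step{Step 4: Completing the proof.} We compare the tails of $\mu$ and $P^n(z;\cdot)$, as in Hairer (2009). For an integer $k$, take $N=kn$ and $A^2=k^3n\Lambda_+(n)$. Since $\Lambda_+(kn)\le k^2\Lambda_+(n)$, (\ref{tail}) and (\ref{max}) give
\[
\mu(|z|\ge A)\ge e^{-Ck^2\Lambda_+(n)},\qquad\Pr\nolimits_z(|z_n|\ge A)\le Ce^{-ck^3\Lambda_+(n)}
\]
for large $n$, uniformly for $z$ in compact sets, with constants free of $k$. For a large fixed $k$, the second quantity is eventually less than half of the first. This gives the lower bound in total variation, and (\ref{beta}) gives the one for $\beta(n)$.
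\end{proof}

\begin{proof}[\textbf{Proof of Corollary to Theorem 2}]
Fix an initial value for which the bounds of Theorem 2 hold, and take $n=\lceil A^{3/2}\rceil$. By (\ref{max}), $\mu(|z|\ge A)\le Ce^{-c\sqrt A}+e^{-c\Lambda_-(n)}$ for large $A$. Together with (\ref{super}), this proves (i).

If $\nint{q\alpha}\ge cq^{1-\kappa}$ for all $q$, then $q+n\nint{q\alpha}\ge c'n^{1/\kappa}$. Taking $\kappa>\chi$ gives the lower bound in (iii). Taking $\kappa=3$ gives the sufficiency in (ii) and the upper bound for the tail. The lower bound for the tail is (\ref{tail}) with $N=\lceil A^{3/2}\rceil$.

If $\epsilon=q^2\nint{q\alpha}\to0$ along a sequence of $q$, take $n=\lfloor q^3/\epsilon\rfloor$. Then $\Lambda_+(n)\le2q\ln(e+1/\epsilon)=o(n^{1/3})$, which gives the necessity in (ii). Finally, if $3<\kappa<\chi$, there are infinitely many $q$ with $\nint{q\alpha}\le q^{1-\kappa}$, and $n=\lfloor q^\kappa\rfloor$ gives $\Lambda_+(n)\le Cn^{1/\kappa}\ln n$. As $\Lambda_+(n)\le n^{1/3}$ always holds, (iii) follows.
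\end{proof}

\begin{proof}[\textbf{Proof of Theorem 3}]
The $b$ lines $e^{i\pi j/b}\mathbb R$, which we call walls, cut the plane into wedges of angle $\pi/b$. Rotation by $\omega$ permutes the walls transitively, and the real axis is one of them. Let $d(z)$ be the distance from $z$ to the nearest wall. Then
\begin{equation}\label{wall}
|\Im Z_t|\ge d(Z_t)=d(z+w_t).
\end{equation}
Since $\sum_{j=0}^{b-1}e^{-2i\omega j}=0$, the Gaussian vector $w_b$ has covariance matrix $\frac b2I_2$.

\step{Step 1: Drift of the free process.} Fix $2<s_0<s_1<b$. Write $r=|z|$, and let $\vartheta\in[-\pi/2b,\pi/2b]$ be the angle between $z$ and the bisector of its wedge. Define
\[
F(z)=r^{s_0}\cos(s_1\vartheta),\qquad U(z)=F(z)-r^{s_0-1}e^{-d(z)} .
\]
Functions like $F$ are classical in exit problems for wedges (cf.\ Burkholder, 1977). The second term of $U$ compensates for the kinks of $F$ at the walls. Both functions are invariant under rotation by $\omega$, with local Lipschitz constants $O(1+r^{s_0-1})$. With $\kappa=\cos(s_1\pi/2b)>0$ we have $\kappa r^{s_0}\le F\le r^{s_0}$, and
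\begin{equation}\label{onS}
U(z)=\kappa r^{s_0}+O(1+r^{s_0-1})\qquad\text{for }z\in\cS .
\end{equation}

Let $Q$ be the kernel of the free process, so that $Q^jU(z)=EU(z+w_j)$. We claim that there is $d_0$ such that, for large $r$,
\begin{equation}\label{free}
Q^bU(z)-U(z)\le\begin{cases}-cr^{s_0-2}&\text{if }d(z)>d_0,\\ Cr^{s_0-1}&\text{if }d(z)\le d_0.\end{cases}
\end{equation}
The second bound follows from the Lipschitz estimate. For the first, write $d=d(z)$, and let $\tilde F$ be the smooth continuation of $F$ from the wedge of $z$ to the disc of radius $\sqrt r$ about $z$. On this disc, $F(z+v)\le\tilde F(z+v)+Cr^{s_0-1}(|v|-d)^+$. The Laplacian of $\tilde F$ at $z$ is at most $-(s_1^2-s_0^2)\kappa r^{s_0-2}$, and its third derivatives are $O(r^{s_0-3})$. The event $|w_b|>\sqrt r$ contributes $O(e^{-cr})$. Taylor's formula therefore gives
\[
EF(z+w_b)-F(z)\le-cr^{s_0-2}+Cr^{s_0-1}E(|w_b|-d)^+ .
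\]
Let $w^\perp$ be the component of $w_b$ pointing away from the wall nearest to $z$. If $|w_b|\le d_0<d$, then $d(z+w_b)\le d+w^\perp$. As $Ee^{-w^\perp}=e^{b/4}>2$, taking first $d_0$ and then $r$ large gives
\[
E\bigl[|z+w_b|^{s_0-1}e^{-d(z+w_b)}\bigr]\ge(r-d_0)^{s_0-1}e^{-d}E\bigl[e^{-w^\perp};|w_b|\le d_0\bigr]\ge2r^{s_0-1}e^{-d}.
\]
Since $E(|w_b|-d)^+=o(e^{-d})$ as $d\to\infty$, the claim follows.

\step{Step 2: Drift of the chain.} Put $W=\sum_{j=0}^{b-1}Q^jU$. Both $W$ and $QW$ equal $bU+O(1+r^{s_0-1})$. Outside $\cS$ we have $PW-W=Q^bU-U$. On $\cS$ we have $PW(z)=QW(\Theta(z))$, so (\ref{contr}) and (\ref{onS}) give $PW-W\le-cr^{s_0}$ for large $r$.

It remains to deal with points that are near a wall but outside $\cS$. Let $g(z)=r^{s_0}\bm 1_{\cS}(z)$. If $d(z)\le d_0$, then $|\Im(e^{i\omega j}z)|\le d_0$ for some $1\le j\le b$. If also $z\notin\cS$ and $r$ is large, then with probability at least $c$ we have $1\le\nu\le b$ and $|z_\nu|\ge r/2$. Thus $\sum_{j=1}^bP^jg(z)\ge cr^{s_0}$ at such points. Define
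\[
V=C_0+W-\epsilon\sum_{j=1}^b\sum_{k=0}^{j-1}P^kg .
\]
For small $\epsilon$ and large $C_0$ we have $V\ge1$ and $V\asymp1+r^{s_0}$. Moreover,
\[
PV-V=PW-W+\epsilon bg-\epsilon\sum_{j=1}^bP^jg .
\]
Let $\epsilon$ be small and $r$ large. The right side is at most $-cr^{s_0}$ on $\cS$. Outside $\cS$, by (\ref{free}), it is at most $-cr^{s_0-2}$ if $d(z)>d_0$, and at most $Cr^{s_0-1}-\epsilon cr^{s_0}$ if $d(z)\le d_0$. As $PV$ is locally bounded, Criterion D applies with $\lambda=1-2/s_0$.

Hence $\mu$ exists and $\beta(n)=o(n^{1-s_0/2})$ for every $s_0\in(2,b)$. Choosing $s_0>s+2\gamma+2$ and $\delta=\gamma+1$ gives the positive assertions in (i) and (iii).

\step{Step 3: The tail of $\mu$.} We show that, for large $A$,
\begin{equation}\label{ptail}
\mu(d(z)\ge A)\ge cA^{2-b}.
\end{equation}
Let $\cW=\{0<\arg z<\pi/b\}$ and $h(z)=\Im z^b$. Then $h$ is harmonic, and $0<h(z)\le Cd(z)|z|^{b-1}$ on $\cW$. Let $B$ be a planar Brownian motion with covariance $\frac b2I_2$ per unit of time. On $\cW$ put
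\[
f_t(z)=c_b\,t^{-b-1}h(z)e^{-|z|^2/(bt)},
\]
where $c_b$ is chosen so that $\int_{\cW}f_th=1$ for all $t$. This function solves the heat equation of $B$ and vanishes on $\partial\cW$. So if $B$ is started at time $k_0$ from the measure $f_{k_0}(z)dz$ and killed on $\partial\cW$, its density at time $t$ is $f_t$. For integers $n>k_0$ consider Doob's $h$-transform
\[
\Pr\nolimits^*(\cdot)=\int_{\cW}f_{k_0}(z)\,E\bigl[h(B_n);\ \cdot\ ,\ B[k_0,n]\subset\cW\bigm|B_{k_0}=z\bigr]dz .
\]
This is a probability measure under which $B_k$ has density $f_kh$ for $k_0\le k\le n$. In particular, the law of $B_k/\sqrt k$ does not depend on $k$, and $\Pr^*(d(B_k)\le u\sqrt k)\le Cu^3$. Hence $\Pr^*(d(B_k)\le k^{1/10})\le Ck^{-6/5}$. Also,
\[
\Pr\nolimits^*\bigl(|B_{k+1}-B_k|>k^{1/20}\bigr)\le\int_{\cW}f_k(z)E\bigl[|z+w_b|^b;|w_b|>k^{1/20}\bigr]dz\le Ck^{-2}.
\]
We can therefore fix $k_0$ large and $\epsilon$ small so that, for every $n>k_0$, the following event $E_n$ has $\Pr^*(E_n)\ge1/2$:
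\begin{gather*}
d(B_k)\ge k^{1/10}\ \text{ and }\ |B_{k+1}-B_k|\le k^{1/20}\quad\text{for all integers }k_0\le k<n,\\
|B_{k_0}|\le\sqrt{k_0}/\epsilon,\qquad|B_n|\le\sqrt n/\epsilon,\qquad d(B_n)\ge\epsilon\sqrt n .
\end{gather*}
On $E_n$ we have $h(B_n)\le Cn^{b/2}$, and $f_{k_0}$ is bounded. With $D=\{z\in\cW:|z|\le\sqrt{k_0}/\epsilon,\ d(z)\ge k_0^{1/10}\}$, it follows that
\[
\int_D\Pr(E_n\mid B_{k_0}=z)\,dz\ge cn^{-b/2}.
\]

The sequence $z+w_{b(k-k_0)}$, $k\ge k_0$, has the same law as $B_k$ started from $z$. To control the intermediate times, regress the $b$ errors of the $k$th block on the increment of that block. The residual vectors are IID Gaussian and independent of the whole sequence. If $k_0$ was chosen large enough, then with probability at least $1/2$ the $k$th residual has norm at most $k^{1/20}$ for every $k\ge k_0$. When this and $E_n$ both occur,
\[
d(z+w_t)\ge k^{1/10}-Ck^{1/20}>\ell
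\]
throughout the $k$th block, for $k_0\le k<n$. By (\ref{wall}) the band is then avoided up to time $b(n-k_0)$. The set $D$ is admissible in Lemma \ref{last}, because $|x_1|\wedge|x_2|\ge d(z)$. That lemma gives $\mu(d(z)\ge A)\ge c\sum_{n\ge(A/\epsilon)^2}n^{-b/2}$, which proves (\ref{ptail}).

\step{Step 4: Completing the proof.} Since $|x_1|\ge d(z)$, (\ref{ptail}) shows that the moment of order $b-2$ is infinite. This proves (iii).

Choose $k$ so that $\Pr(M_n\le k\sqrt n)\ge1/2$ for all $n$. Let $n$ be large and $d(z)\ge2k\sqrt n$. By (\ref{wall}), with probability at least $1/2$ the chain started from $z$ avoids the band and has $|z_n|\ge k\sqrt n$. As $\mu(|z|\ge k\sqrt n)\to0$, we get $\|P^n(z;\cdot)-\mu\|_{TV}\ge1/2$ for such $z$. Now (\ref{beta}) and (\ref{ptail}) give the lower bound in (ii).

Finally, take $A=C\sqrt{n\ln n}$ with $C$ large. By (\ref{max}) and (\ref{ptail}), $\|P^n(z;\cdot)-\mu\|_f\ge cA^{s+2-b}$ for every $z$ and all large $n$. Multiplied by $n^\gamma$, this diverges if $s+2\gamma>b-2$. This proves (i).
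\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
Form $z_t$ from $(u_t,u_{t-1})$, and put $\bm v_t=(y_{t-2},\dots,y_{t-p+1})$. Then $(z_t,\bm v_t)$ is an invertible linear transformation of $\bm y_t$, and $z_t$ is itself the chain studied above. All lower bounds therefore carry over once a stationary distribution is known to exist. As in Meitz and Saikkonen (2022, Sec.\ 4), there are a norm $\|\cdot\|_*$ and $\eta<1$ such that
\begin{equation}\label{stable}
\|\bm v_{t+1}\|_*\le\eta\|\bm v_t\|_*+C|z_t| .
\end{equation}
Thus (\ref{max}) extends to $\bm y_t$ for $A\ge C(1+|\bm y_0|)$, and it remains to verify Criteria D and R.

Let $\alpha$ be rational. By (\ref{stable}), $\|\bm v_{t+1}\|_*^{s_0-2}\le\eta'\|\bm v_t\|_*^{s_0-2}+C|z_t|^{s_0-2}$ for some $\eta'<1$. Following the same authors, put $\tilde V=V(z)+\epsilon\|\bm v\|_*^{s_0-2}$, with $V$ from the proof of Theorem 3. For small $\epsilon$,
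\[
P\tilde V-\tilde V\le-c\bigl(|z|^{s_0-2}+\|\bm v\|_*^{s_0-2}\bigr)+C .
\]
So Criterion D again applies with $\lambda=1-2/s_0$.

Let $\alpha$ be irrational, and let $\tau_1<\tau_2<\cdots$ be the return times of $z_t$ to the disc $D$ in (\ref{tau}). By (\ref{max}), (\ref{tau}), and (\ref{super}), uniformly in $z\in D$,
\[
E_z\sum_{t<\tau_1}|z_t|\le\sum_{t\ge0}\bigl(E_z|z_t|^2\Pr\nolimits_z(\tau_1>t)\bigr)^{1/2}\le C .
\]
Given the past at time $\tau_j$, the expectation of $\|\bm v_{\tau_{j+1}}\|_*$ is therefore at most $\eta\|\bm v_{\tau_j}\|_*+C$. For large $R$, the index $J=\min\{j\ge1:\|\bm v_{\tau_j}\|_*\le R\}$ is then almost surely finite, and $\Pr(J>j)\le Ce^{-cj}$ uniformly over initial values in $\tilde D=D\times\{\|\bm v\|_*\le R\}$. Subadditivity of $\Lambda_-$ and (\ref{tau}) give $E\exp\{c'\Lambda_-(\tau_j)\}\le C^j$ for small $c'$. Hence the return time $\tau_J$ to $\tilde D$ satisfies
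\[
\Pr(\tau_J>n)\le Ce^{-cj}+C^je^{-c'\Lambda_-(n)} .
\]
Taking $j=\lfloor\epsilon\Lambda_-(n)\rfloor$ with $\epsilon$ small gives a bound of the form (\ref{tau}), and Criterion R applies as before.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Baker, A. (1975). \emph{Transcendental Number Theory}. Cambridge University Press.

Biroli, M., S. N. Majumdar, and G. Schehr (2025). First-passage resetting gas. Preprint.

Boucher, T. R. and D. B. H. Cline (2007). Stability of cyclic threshold and threshold-like autoregressive time series models. \emph{Statistica Sinica} 17, 43--62.

Burkholder, D. L. (1977). Exit times of Brownian motion, harmonic majorization, and Hardy spaces. \emph{Advances in Mathematics} 26, 182--205.

Chan, K. S., J. D. Petruccelli, H. Tong, and S. W. Woolford (1985). A multiple-threshold AR(1) model. \emph{Journal of Applied Probability} 22, 267--279.

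Connor, S. B. and G. Fort (2009). State-dependent Foster--Lyapunov criteria for subgeometric convergence of Markov chains. \emph{Stochastic Processes and their Applications} 119, 4176--4193.

Dembo, A., J. Ding, and J. Yan (2019). Persistence versus stability for auto-regressive processes. arXiv:1906.00473.

Denisov, D. and V. Wachtel (2015). Random walks in cones. \emph{Annals of Probability} 43, 992--1044.

Douc, R., G. Fort, E. Moulines, and P. Soulier (2004). Practical drift conditions for subgeometric rates of convergence. \emph{Annals of Applied Probability} 14, 1353--1377.

Fort, G. and E. Moulines (2003). Polynomial ergodicity of Markov transition kernels. \emph{Stochastic Processes and their Applications} 103, 57--99.

Hairer, M. (2009). How hot can a heat bath get? \emph{Communications in Mathematical Physics} 292, 131--177.

Meitz, M. and P. Saikkonen (2021). Subgeometric ergodicity and $\beta$-mixing. \emph{Journal of Applied Probability} 58, 594--608. Theorem numbers refer to arXiv:1904.07103.

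Meitz, M. and P. Saikkonen (2022). Subgeometrically ergodic autoregressions. \emph{Econometric Theory} 38, 959--985. Theorem numbers refer to arXiv:1904.07089.

Meitz, M. and P. Saikkonen (2025). Subgeometrically ergodic autoregressions with autoregressive conditional heteroskedasticity. \emph{Econometric Theory} 41. arXiv:2205.11953.

Nummelin, E. and P. Tuominen (1983). The rate of convergence in Orey's theorem for Harris recurrent Markov chains with applications to renewal theory. \emph{Stochastic Processes and their Applications} 15, 295--311.

Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. \emph{Transactions of the American Mathematical Society} 87, 187--197.

Tuominen, P. and R. L. Tweedie (1994). Subgeometric rates of convergence of $f$-ergodic Markov chains. \emph{Advances in Applied Probability} 26, 775--798.

\endgroup
\end{document}
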